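# A Phase Transition for $\ell_1$ Penalized Negative Binomial Regressions with Unknown Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian designs, we find the exact penalty level at which the $\ell_1$ penalized negative binomial regression (NBR) becomes consistent when the dispersion is estimated with the coefficients. It can exceed the level that suffices for known dispersion by an arbitrarily large factor. Multiplying the penalty by the square root of the dispersion parameter removes the transition and needs no unknown quantity.

**Keywords:** negative binomial regression; unknown dispersion; penalized maximum likelihood; phase transition

## 1. Introduction

Counts in health economics, ecology and genomics usually vary more than a Poisson model allows. The NBR accounts for this through a dispersion parameter $r$, and it approaches the Poisson regression as $r\to\infty$ (Hilbe, 2011). In applications $r$ is unknown. With many covariates, a standard procedure minimizes the $\ell_1$ penalized negative log-likelihood over the coefficients and $r$ together (Wang et al., 2016).

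The theory has mostly taken $r$ as known. Xie and Xiao (2020) obtained the $\ell_1$ rate $s\sqrt{(\log p)/n}$ when the penalty level is $c$ times the maximal score. Any $c>1$ is allowed, and $p$ may be nearly as large as $e^{n^{1/5}}$. Zhang and Jia (2022) and Li and Lu (2026) also fix $r$. Li et al. (2022) proved oracle inequalities for a joint estimator, but their parameter set is bounded and their penalty level grows with the bounds. Huang (2026) estimates $r$ within a known compact interval. To our knowledge, nobody has asked whether dominating the score is still enough when $r$ is estimated freely.

The main goal of this paper is to answer this question. The answer is no, and we identify the boundary. There is a constant $c^*$, defined by a variational problem for a single observation, with the following property. For $c>1$, the joint estimator attains the usual rates if
$$c>c^*\sqrt{(1-\log n/\log p)_+}$$
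in the limit. Under the opposite strict inequality, its $\ell_1$ error diverges and it understates the overdispersion. The constant $c^*$ grows like the logarithm of the mean count. Hence every fixed $c$ fails for some model with a single nonzero coefficient.

We also show that the penalty $c\sqrt{2\rho(\log p)/n}\,\|\beta\|_1$, where $\rho$ is the candidate value of $r$, works for every $c>1$. The idea of placing a scale parameter in the penalty is taken from Städler et al. (2010), who treat Gaussian likelihoods. Related pivotal methods for location-scale models are due to Belloni et al. (2011) and van de Geer et al. (2025). The Gaussian criterion without rescaling is unbounded below when $p\ge n$, so it has no threshold. The NBR criterion is bounded below, and the model has no scale equivariance. The quantity $\log(p/n)$ behind our threshold is known from minimum $\ell_1$ norm interpolation (Wang et al., 2022).

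Section 1.1 fixes the notations. Section 2.1 defines the estimator and Section 2.2 states the results. Section 3 works out an example, and Section 4 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|_0$ for the number of nonzero coordinates. For $u\in\mathbb R^n$, let $\|u\|_n=\|u\|_2/\sqrt n$. For a random variable $U$, let $\|U\|=(\mathbb EU^2)^{1/2}$. The digamma function is $\psi$, and
$$\lambda_0=\sqrt{2(\log p)/n}.$$
The abbreviation "whp" means with probability tending to one. Constants $C$ do not depend on $n$ and may change between lines.

## 2. Model and Main theorems

We first define the joint estimator and then describe its phase transition.

### 2.1. Model and jointly penalized negative binomial regression

The distribution $\mathrm{NB}(\rho,m)$ has probability mass function
$$f(y;\rho,m)=\frac{\Gamma(y+\rho)}{\Gamma(\rho)\,y!}\Big(\frac{\rho}{\rho+m}\Big)^{\rho}\Big(\frac{m}{\rho+m}\Big)^{y}.$$
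We observe independent pairs $(x_i,y_i)$, $i\le n$, with
$$y_i\mid x_i\sim \mathrm{NB}(r,\mu_i),\qquad \mu_i=e^{\eta_i},\qquad \eta_i=a^*+x_i^\top\beta^*.$$
Let $X$ be the $n\times p$ design matrix, and put
$$\ell_\rho(y,t)=-\log f(y;\rho,e^t),\qquad L(a,\beta,\rho)=\frac1n\sum_{i=1}^n\ell_\rho(y_i,a+x_i^\top\beta).$$
The joint estimator $(\hat a,\hat\beta,\hat r)$ minimizes
$$L(a,\beta,\rho)+\lambda\|\beta\|_1\quad\text{over } a\in\mathbb R,\ \beta\in\mathbb R^p,\ \rho>0. \tag{2.1}$$
The infimum may be approached only as $\rho\to\infty$. Throughout, a minimizer therefore means any point whose value is within $1/n$ of the infimum.

### 2.2. Theoretical results

We use the following conditions.

- **C1.** With $S=\{j:\beta_j^*\ne0\}$ and $s=\max(|S|,1)$, we have $s\log p=o(n)$.
- **C2.** $x_i\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$ for a fixed $K$.
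- **C3.** $p\to\infty$ and $\min\{1,\log n/\log p\}\to\gamma\in[0,1]$.
- **C4.** The numbers $r$, $a^*$ and $b=(\beta^{*\top}\Sigma\beta^*)^{1/2}$ do not depend on $n$.

Condition C2 includes the design in the simulations of Xie and Xiao (2020). In C3, $\gamma=1/\kappa$ for $p=n^\kappa$ with $\kappa\ge1$, and $\gamma=0$ when $p$ grows faster than every power of $n$.

The threshold is expressed through one observation. Let
$$Z\sim N(0,1),\quad \eta=a^*+bZ,\quad \mu=e^\eta,\quad Y\mid Z\sim\mathrm{NB}(r,\mu).$$
Define the score $\xi_\rho=\rho(Y-\mu)/(\rho+\mu)$, and put $\sigma_\rho=\|\xi_\rho\|$, $\sigma=\sigma_r$ and $\sigma_\infty=\|Y-\mu\|$. Then
$$\sigma^2=\mathbb E\frac{r\mu}{r+\mu}<r,\qquad \sigma_\rho\le\min\{\sigma_\infty,\ \sigma\max(1,\rho/r)\}. \tag{2.2}$$
Let $H=\mathbb E\ell_r(Y,\eta)$. For a square integrable function $T=T(Z,Y)$, define
$$G(\rho,T)=H-\mathbb E\ell_\rho(Y,T),\qquad d(T)=\min_{a',b'}\|T-a'-b'Z\|.$$
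Here $T$ is a fitted log-mean that may depend on the response, and $G$ is its gain in log-likelihood. The critical constant is
$$c^*=\sup\Big\{\frac{G(\rho,T)}{\sigma\,d(T)}:\ \rho>0,\ d(T)>0\Big\}. \tag{2.3}$$

Convexity gives $\ell_\rho(Y,T)\ge\ell_\rho(Y,\eta)-\xi_\rho(T-\eta)$. Since $\mathbb E\ell_\rho(Y,\eta)\ge H$ and $\mathbb E[\xi_\rho\mid Z]=0$, we obtain
$$G(\rho,T)\le\sigma_\rho\,d(T). \tag{2.4}$$
In particular, $c^*<\infty$.

**Theorem 2.1.** *Suppose that C1–C4 hold and that $\lambda/(\sigma\lambda_0)\to c>1$ in probability. Let $(\hat a,\hat\beta,\hat r)$ minimize (2.1).*

*(i) If $c>c^*\sqrt{1-\gamma}$, then $\hat r\to r$ in probability, and whp*
$$|\hat a-a^*|+\|\hat\beta-\beta^*\|_2\le C\sqrt s\,\lambda_0,\qquad \|\hat\beta-\beta^*\|_1\le Cs\lambda_0 .$$

*(ii) If $c<c^*\sqrt{1-\gamma}$, there is $\varepsilon>0$ such that whp*
$$\hat r>cr,\qquad \|\hat\beta-\beta^*\|_1\ge\varepsilon\sqrt{\frac n{\log p}},\qquad \|\hat\beta\|_0\ge\frac{\varepsilon n}{\log p},$$
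*and $n^{-1}\sum_i(\hat a+x_i^\top\hat\beta-\eta_i)^2\ge\varepsilon$.*

The proof is given in Appendix A. The threshold depends on $\Sigma$ only through $b$.

We next relate $c$ to the two penalty levels of Xie and Xiao (2020), computed at the true parameters. Let $V=\|\nabla_\beta L(a^*,\beta^*,r)\|_\infty$, let $V(1-\alpha\mid X)$ be its conditional $(1-\alpha)$-quantile, and let $v_{\max}^2=\max_i r\mu_i/(r+\mu_i)$. Their choices are
$$\text{exact: }\ \lambda=cV(1-\alpha\mid X),\qquad \text{asymptotic: }\ \lambda=\frac{c\,v_{\max}}{\sqrt n}\,\Phi^{-1}\Big(1-\frac{\alpha}{2p}\Big).$$

**Lemma 2.2.** *Suppose that C1–C4 hold and fix $\alpha\in(0,1)$. For the exact choice, $\lambda/\lambda_0\to c\sigma$ in probability. For the asymptotic choice, the limit is $c\sqrt r$ if $b>0$, and $c\sigma$ if $b=0$.*

The proof is given in Appendix B. The next result, proved in Appendix C, gives the size of $c^*$.

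**Proposition 2.3.** *(i) We always have $c^*\ge1$. If $r\ge2.6$, then $c^*>1$ for all $a^*$ and $b$. For any fixed $r$ and $b$, we have $c^*>1$ once $|a^*|$ is large enough.*

*(ii) There is a constant $C_r$, depending only on $r$, such that*
$$\sigma c^*\ge\frac{\frac12\mathbb E\max(\eta,0)-C_r}{\sqrt{\psi'(r)}}.$$

*(iii) For fixed $r$ and $b$, as $a^*\to\infty$,*
$$c^*\sim\frac{a^*}{2\sqrt{r\psi'(r)}}.$$

When $a^*=0$, we have $\mathbb E\max(\eta,0)=b/\sqrt{2\pi}$. Combining the three results gives the following.

**Corollary 2.4.** *Suppose that C2 and C3 hold with $\gamma<1$ and $\log p=o(n)$. Fix any $r>0$ and $c>1$. If $a^*=0$ and $\beta^*=(b,0,\dots,0)^\top$ with a sufficiently large constant $b$, then the conclusions of Theorem 2.1(ii) hold for both choices of $\lambda$.*

Thus no larger constant repairs (2.1) for all signals. A penalty that depends on $\rho$ does.

**Theorem 2.5.** *Suppose that C1–C4 hold. For any $c>1$, let $(\hat a,\hat\beta,\hat r)$ minimize*
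$$L(a,\beta,\rho)+c\sqrt{\frac{2\rho\log p}{n}}\,\|\beta\|_1 .$$
*Then the conclusions of Theorem 2.1(i) hold for all $r$, $a^*$, $b$ and $\gamma$.*

The proof is given in Appendix D.

**Remark 2.6.** Let $1<c<c^*$ and $p=n^\kappa$. The estimator (2.1) attains the usual rates for $\kappa<\kappa^*$ and fails for $\kappa>\kappa^*$, where
$$\kappa^*=\frac1{1-(c/c^*)^2}.$$
If $\rho$ is fixed at $r$, the argument following (A.6) gives the usual rates for every $c>1$ and every $\gamma$. Estimating one scalar therefore reduces the admissible dimension from nearly exponential to polynomial.

## 3. An Example on geometric counts

Take $r=1$ and $b=0$, so that $Y$ is geometric with constant mean $\mu$. Put $q=\mu/(1+\mu)=\sigma^2$, $N=Y+1$ and $T=\log(qN)$. Stirling's bound and the identity $\mathbb E(1/N)=\mu^{-1}\log(1+\mu)$ give
$$\begin{aligned}\lim_{\rho\to\infty}G(\rho,T)&=\mathbb E[N\log N-\log N!-qN]+\log(1+\mu)\\&\ge1-\tfrac12\log(2\pi)+\Big(1-\frac1{12\mu}\Big)\log(1+\mu)-\tfrac12\mathbb E\log N.\end{aligned}\tag{3.1}$$
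For $\mu\ge1$, Jensen's inequality shows that this is at least $\frac12\log(1+\mu)$.

Write $Y$ as a Poisson variable with exponential intensity $\Lambda$. Then $\psi(N)+\log q=\mathbb E[\log\Lambda\mid Y]$. Since $\psi'(x)>1/x$,
$$d(T)^2=\operatorname{Var}\log N\le\operatorname{Var}\psi(N)\le\operatorname{Var}\log\Lambda=\pi^2/6.$$
Hence $c^*>0.389\log(1+\mu)$ for $\mu\ge1$. For $\mu=3$, summing the series gives $\mathbb E\log N<1.07$ and $\operatorname{Var}\log N<0.65$, so (3.1) gives $c^*>1.28$. Table 1 shows the consequences for $c=1.1$, the constant recommended by Belloni et al. (2011).

**Table 1.** Bounds for geometric counts with $c=1.1$.

| Mean $\mu$ | Lower bound on $c^*$ | (2.1) fails for $p=n^\kappa$ with |
|---|---|---|
| 3 | 1.28 | $\kappa\ge4$ |
| 100 | 1.79 | $\kappa\ge1.61$ |
| 1000 | 2.68 | $\kappa\ge1.21$ |

## 4. Conclusion

When the dispersion is estimated, a penalty that dominates the score need not give consistency. We found the exact level required and a rescaled penalty that always works under C1–C4. The results are asymptotic and concern global minimizers, so a local algorithm may behave differently. We have not treated non-Gaussian designs or the boundary $c=c^*\sqrt{1-\gamma}$, and we have not decided whether $c^*=1$ can occur for $r<2.6$.

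## Appendix A. Proof of Theorem 2.1

We work with the more general criterion
$$Q(a,\beta,\rho)=L(a,\beta,\rho)+\vartheta_n\lambda_0\,w(\rho)\|\beta\|_1,$$
where $\vartheta_n\to1$ in probability and $w$ is positive, continuous and nondecreasing. Criterion (2.1) is the case $w\equiv c\sigma$.

**Proposition A.1.** *Suppose that $w(r)>\sigma$. Suppose also that $G(\rho,T)\le\tau w(\rho)d(T)$ for all $\rho$ and $T$, where $\tau$ is finite and $\tau\sqrt{1-\gamma}<1$. Then minimizers of $Q$ satisfy the conclusions of Theorem 2.1(i).*

Part (i) follows by taking $\tau=c^*/c$, since (2.4) covers the case $d(T)=0$.

### A.1. Preliminaries

We have
$$\partial_t\ell_\rho=-\frac{\rho(y-e^t)}{\rho+e^t},\qquad \partial_t^2\ell_\rho=\frac{\rho e^t(y+\rho)}{(\rho+e^t)^2}. \tag{A.1}$$
Fix $\rho_0<\min(r,1)$ with $\mathbb P(Y=1)\log(1/\rho_0)>H+2$. For $\rho\ge\rho_0$,
$$0\le\ell_\rho(y,t)\le\log y!+y|t|+(1+y/\rho_0)e^t. \tag{A.2}$$
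The loss is continuous in $1/\rho\in[0,1/\rho_0]$, with the Poisson loss at $\rho=\infty$. Put $H(\rho)=\mathbb E\ell_\rho(Y,\eta)$. The uniform law of large numbers gives
$$\sup_{\rho\ge\rho_0}|L(a^*,\beta^*,\rho)-H(\rho)|=o_P(1). \tag{A.3}$$
The function $H(\rho)$ is continuous on $[\rho_0,\infty]$. By Gibbs' inequality, its unique minimizer is $r$.

Let $\beta^\circ=\beta^*/b$ if $b>0$, and let $\beta^\circ$ be the first coordinate vector otherwise. Then $\lambda_0\|\beta^\circ\|_1\le\lambda_0\sqrt{Ks}\to0$. Put $z=X\beta^\circ$, take an independent $z'\sim N(0,I_n)$, and define
$$W=X-(z-z')\beta^{\circ\top}\Sigma,\qquad B(\beta)=\beta^{\circ\top}\Sigma\beta.$$
The rows of $W$ are independent $N(0,\Sigma)$ vectors. The matrix $W$ is uncorrelated with $z$, and $y$ depends on $X$ only through $z$. Hence $W$ is independent of $(z,y)$. Moreover,
$$X\beta=W\beta+B(\beta)(z-z'),\qquad |B(\beta)|\le\sqrt K\|\beta\|_2. \tag{A.4}$$

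For $\Delta=(\Delta_0,\delta)\in\mathbb R^{1+p}$, put $u_i=\Delta_0+x_i^\top\delta$. With $\xi_{\rho,i}$ the score of observation $i$, define
$$M_\rho(\Delta)=\frac1n\sum_i\xi_{\rho,i}u_i,$$
$$D_\rho(\Delta)=L(a^*+\Delta_0,\beta^*+\delta,\rho)-L(a^*,\beta^*,\rho)+M_\rho(\Delta)\ge0.$$

**Lemma A.2.** *Uniformly in $\rho\ge\rho_0$ and $\Delta$,*
$$M_\rho(\Delta)\le(\sigma_\rho+o_P(1))\lambda_0\|\delta\|_1+O_P(n^{-1/2})\|\Delta\|_2 .$$

*Proof.* Consider the random seminorms
$$N_1(\xi)=\frac{\|W^\top\xi\|_\infty}{n\lambda_0},\qquad N_2(\xi)=\frac{|\mathbf 1^\top\xi|+|(z-z')^\top\xi|}{\sqrt n}.$$
Write $\xi(\omega)=(\xi_{\rho,i})_{i\le n}$ with $\omega=1/\rho$. By (A.4), it suffices to show, uniformly in $\omega\in[0,1/\rho_0]$, that $N_1(\xi(\omega))\le\sigma_\rho+o_P(1)$ and $N_2(\xi(\omega))=O_P(1)$.

Fix $\omega$. Given $(z,y)$, each coordinate of $W^\top\xi$ is $N(0,\|\xi\|_2^2)$. Thus
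$$\mathbb P(N_1(\xi)>\|\xi\|_n)\le2p\{1-\Phi(\sqrt{2\log p})\}\to0,$$
and $\|\xi\|_n\to\sigma_\rho$ in probability. The bound on $N_2$ follows from $\mathbb E[\xi_{\rho,i}\mid z_i,z_i']=0$.

The coordinates of the derivative $\xi'(\omega)$ also have conditional mean zero, and they are bounded by $\mu_i|y_i-\mu_i|$. Therefore $\mathbb EN_k(\xi'(\omega))^2\le C$ for $k=1,2$. Integrating and using Cauchy–Schwarz gives, uniformly,
$$|N_k(\xi(\omega))-N_k(\xi(\omega'))|\le|\omega-\omega'|^{1/2}O_P(1).$$
A finite grid with arbitrarily small mesh completes the proof. ∎

The next lemma is a restricted strong convexity bound (Negahban et al., 2012), proved by the small-ball method of Mendelson (2015). The standard Gaussian and empirical process inequalities used below are in Boucheron et al. (2013).

**Lemma A.3.** *There are $\varepsilon_0,\kappa_0>0$ such that whp, for all $\rho\ge\rho_0$ and all $\Delta$ with $\lambda_0\|\Delta\|_1\le\varepsilon_0\|\Delta\|_2$,*
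$$D_\rho(\Delta)\ge\kappa_0\min\{\|\Delta\|_2^2,\|\Delta\|_2\}.$$

*Proof.* First let $\|\Delta\|_2=1$. Then $\mathbb Eu_i^2\ge1/K$ and $\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2$. With $k_0=1/(4\sqrt K)$, the Paley–Zygmund inequality gives $\mathbb P(|u_i|\ge2k_0)\ge3/16$. Choose $R$ with $\mathbb P(|\eta|>R)\le1/16$, and let $\varphi(u)=\min\{1,(|u|/k_0-1)_+\}$. Then
$$\frac1n\sum_i1\{|\eta_i|\le R\}\varphi(u_i)$$
has mean at least $1/8$.

By symmetrization and contraction, its maximal deviation from its mean over $\|\Delta\|_1\le\varepsilon_0/\lambda_0$ has expectation at most $C\varepsilon_0$. For small $\varepsilon_0$, the bounded differences inequality makes this deviation at most $1/16$ whp. By homogeneity, every $\Delta$ in the statement then has at least $n/16$ indices with $|\eta_i|\le R$ and $|u_i|\ge k_0\|\Delta\|_2$.

By (A.1), $\partial_t^2\ell_\rho\ge\kappa_1>0$ for $|t|\le R+1$ and $\rho\ge\rho_0$. Each such index therefore contributes at least $\frac{\kappa_1}{2n}\min(u_i^2,|u_i|)$ to $D_\rho$. The other contributions are nonnegative. ∎

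**Lemma A.4.** *Let $g\sim N(0,\Sigma)$ and $p/m\to\infty$. The average of the $m$ largest coordinates of $g$ is at least $(1-o_P(1))\sqrt{2\log(p/m)}$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Since $\sum_k\Sigma_{jk}^2\le K$, a greedy selection gives at least $\varepsilon^2p/K$ coordinates whose pairwise correlations are at most $\varepsilon$. From them form $m$ disjoint blocks of size $\lfloor\varepsilon^2p/(Km)\rfloor$.

By the Sudakov–Fernique inequality, each block maximum has mean at least $(1-o(1))\sqrt{2(1-\varepsilon)\log(p/m)}$. By the Gaussian Poincaré inequality, it has variance at most one. The average of the block maxima satisfies the same two bounds. Apply Chebyshev's inequality and let $\varepsilon\downarrow0$. ∎

For a minimizer of $Q$, write
$$\hat L=L(\hat a,\hat\beta,\hat r),\qquad \hat m=\lambda_0\|\hat\beta\|_1,\qquad \hat\delta=\hat\beta-\beta^*,\qquad \hat\Delta=(\hat a-a^*,\hat\delta).$$
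Comparison with the true parameter gives $\hat L+\vartheta_nw(\hat r)\hat m\le H+o_P(1)$. We call this the basic inequality.

**Lemma A.5.** *Whp, $\hat r\ge\rho_0$, $\hat m\le C$ and $\|\hat\Delta\|_2\le C$.*

*Proof.* We have $\ell_\rho\ge0$ and $\ell_\rho(1,t)\ge\log(1/\rho)$. The basic inequality and the choice of $\rho_0$ give $\hat r\ge\rho_0$. Then $w(\hat r)\ge w(\rho_0)$ gives $\hat m\le C$.

If $\lambda_0\|\hat\Delta\|_1>\varepsilon_0\|\hat\Delta\|_2$, then $\varepsilon_0\|\hat\Delta\|_2\le\lambda_0\|\hat\Delta\|_2+C$. Otherwise, Lemmas A.2 and A.3 give
$$\kappa_0\min\{\|\hat\Delta\|_2^2,\|\hat\Delta\|_2\}\le\hat L+M_{\hat r}(\hat\Delta)\le C+o_P(1)\|\hat\Delta\|_2.$$
In both cases $\|\hat\Delta\|_2\le C$. ∎

Together with (A.3) and Lemma A.2, this yields
$$H(\hat r)-\hat L-o_P(1)\le M_{\hat r}(\hat\Delta)\le\sigma_{\hat r}\hat m+o_P(1). \tag{A.5}$$

### A.2. Reduction to one observation

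**Lemma A.6.** *Fix $\varepsilon\in(0,1)$. Whp there is a function $T$, depending on the sample, such that*
$$\mathbb E\ell_{\hat r}(Y,T)\le\hat L+\varepsilon+o_P(1),\qquad d(T)\le\sqrt{1-\gamma+\varepsilon}\ \hat m+C\varepsilon+o_P(1).$$
*Here $(Z,Y)$ is independent of the sample, and $C$ does not depend on $\varepsilon$.*

*Proof.* By (A.2), we can choose $R$ such that $A_0=\{|Z|>R\text{ or }Y>R\}$ satisfies
$$\sup_{\rho\ge\rho_0}\mathbb E[\ell_\rho(Y,\eta)1_{A_0}]\le\varepsilon,\qquad \|(1+|Z|)1_{A_0}\|\le\varepsilon .$$
Partition its complement into cells $A_1,\dots,A_J$ of the form $I\times\{y\}$, where $I$ is an interval with length in $(0,\varepsilon]$. Let $P_k>0$ and $\hat P_k$ be their probabilities and empirical frequencies. Then $\max_kP_k/\hat P_k\to1$ in probability.

Let $\bar t_k$ be the average of $\hat a+x_i^\top\hat\beta$ over the observations with $(z_i,y_i)\in A_k$. Define
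$$T=\eta1_{A_0}+\sum_{k=1}^J\bar t_k1_{A_k}.$$
The response is constant on each cell, and the loss is convex and nonnegative. Jensen's inequality within the cells gives the first claim.

Put $\hat b=B(\hat\beta)$ and $h=X\hat\beta-\hat bz=W\hat\beta-\hat bz'$. Let $\bar h_k$ be the cell averages of $h$. On $A_k$, the function $T-\hat a-\hat bZ$ differs from $\bar h_k$ by at most $|\hat b|\varepsilon$. On $A_0$, it is bounded in absolute value by $C(1+|Z|)$, by Lemma A.5. Hence
$$d(T)\le\Big(\sum_kP_k\bar h_k^2\Big)^{1/2}+C\varepsilon\le(1+o_P(1))\|\Pi h\|_n+C\varepsilon,$$
where $\Pi$ is the orthogonal projection onto the span of the $J$ cell indicators in $\mathbb R^n$.

The projection depends only on $(z,y)$. Thus $\|\Pi z'\|_2=O_P(1)$. Also, for every column $W_j$, the variable $\chi_j^2=\|\Pi W_j\|_2^2$ is conditionally chi-squared with $J$ degrees of freedom. With $t_p^2=2(1-\gamma+\varepsilon)\log p$,
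$$\|\Pi W\hat\beta\|_2\le\sum_j|\hat\beta_j|\chi_j\le t_p\|\hat\beta\|_1+\|\hat\beta\|_2\Big(\sum_j\chi_j^21\{\chi_j>t_p\}\Big)^{1/2}.$$
The last sum has conditional mean at most $C_Jp\,t_p^Je^{-t_p^2/2}=p^{\gamma-\varepsilon+o(1)}=o(n)$. Divide by $\sqrt n$ and use $\|\hat\beta\|_2\le C$. ∎

### A.3. Proof of Proposition A.1

The basic inequality and Lemma A.6 give
$$\vartheta_nw(\hat r)\hat m\le G(\hat r,T)+\varepsilon+o_P(1)\le\tau w(\hat r)d(T)+\varepsilon+o_P(1).$$
Dividing by $w(\hat r)\ge w(\rho_0)$, we obtain
$$(1-\tau\sqrt{1-\gamma+\varepsilon})\,\hat m\le C\varepsilon+o_P(1).$$
Since $\varepsilon$ is arbitrary, $\hat m=o_P(1)$. Now (A.5) gives $H(\hat r)\le H+o_P(1)$, so $\hat r\to r$ in probability.

Next compare the minimizer with $(a^*,\beta^*,\hat r)$. This gives
$$D_{\hat r}(\hat\Delta)\le M_{\hat r}(\hat\Delta)+(w(r)+o_P(1))\lambda_0\big(2\|\hat\delta_S\|_1-\|\hat\delta\|_1\big)+\frac1n. \tag{A.6}$$
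Since $w(r)>\sigma$, Lemma A.2 shows that whp
$$D_{\hat r}(\hat\Delta)+\frac{w(r)-\sigma}2\lambda_0\|\hat\delta\|_1\le C\sqrt s\,\lambda_0\|\hat\Delta\|_2+\frac1n. \tag{A.7}$$
If $\|\hat\Delta\|_2>\sqrt s\lambda_0$, the term $1/n$ can be absorbed, so $\|\hat\Delta\|_1\le C\sqrt s\|\hat\Delta\|_2$. By C1, Lemma A.3 applies and gives $\min\{\|\hat\Delta\|_2,1\}\le C\sqrt s\lambda_0$. Thus $\|\hat\Delta\|_2\le C\sqrt s\lambda_0$ in all cases. The $\ell_1$ bound follows from (A.7). ∎

### A.4. Proof of part (ii)

Here $w\equiv c\sigma$ and $\gamma<1$. By (2.3), there are $\rho$, $T$ and $\varepsilon_1>0$ with $d(T)>0$ and
$$G(\rho,T)\ge\frac{c\sigma\,d(T)}{\sqrt{1-\gamma}}+4\varepsilon_1 .$$
Write $T=a'+b'Z+U(Z,Y)$ with $\|U\|=d(T)$. Put $u_i=U(z_i,y_i)$, so that $\|u\|_n\to d(T)$ in probability. We construct a coefficient vector that nearly reproduces $u$.

Given $(z,y)$, the vector $g=W^\top u/\|u\|_2$ is $N(0,\Sigma)$. It is conditionally independent of $\Pi_uW$, where $\Pi_u$ projects onto $u^\perp$. Let $\mathcal J$ index the $n$ largest coordinates of $g$, let $\bar g$ be their average, and set
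$$\delta=\frac{\|u\|_2}{n\bar g}\,\mathbf 1_{\mathcal J}.$$
Lemma A.4 gives
$$\|\delta\|_2=\frac{\|u\|_n}{\bar g}=o_P(1),\qquad \lambda_0\|\delta\|_1\le\frac{d(T)}{\sqrt{1-\gamma}}+o_P(1).$$
Moreover, $W\delta=u+\Pi_uW\delta$ and $\mathbb E[\|\Pi_uW\delta\|_n^2\mid z,y,g]\le K\|\delta\|_2^2$. By (A.4), $\|X\delta-u\|_n=o_P(1)$.

Since $|\partial_t\ell_\rho|\le y+\rho$, Cauchy–Schwarz and the law of large numbers give
$$L(a',b'\beta^\circ+\delta,\rho)=\mathbb E\ell_\rho(Y,T)+o_P(1).$$
Comparison with this point shows that $\hat L+c\sigma\hat m\le H-3\varepsilon_1$ whp. By (A.5), whp
$$M_{\hat r}(\hat\Delta)\ge c\sigma\hat m+2\varepsilon_1,\qquad(\sigma_{\hat r}-c\sigma)\hat m\ge\varepsilon_1. \tag{A.8}$$

By (2.2), the second inequality implies $\hat r>cr$ and $\hat m\ge\varepsilon_1/\sigma_\infty$. The $\ell_1$ claim follows because $\lambda_0\|\beta^*\|_1\to0$. The support claim follows from $\|\hat\beta\|_0\ge\|\hat\beta\|_1^2/\|\hat\beta\|_2^2$ and Lemma A.5. The last claim follows from the first inequality in (A.8), Cauchy–Schwarz and $|\xi_{\rho,i}|\le|y_i-\mu_i|$. ∎

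## Appendix B. Proof of Lemma 2.2

Let $\xi=(\xi_{r,i})_{i\le n}$. Since $\|\Sigma\beta^\circ\|_\infty\le1$,
$$V=\|W^\top\xi\|_\infty/n+O_P(n^{-1/2}).$$
The proof of Lemma A.2 bounds this above, and Lemma A.4 with $m=1$ bounds it below. Thus $V/\lambda_0\to\sigma$ in probability. By Markov's inequality, $\mathbb P(|V/\lambda_0-\sigma|>\varepsilon\mid X)\to0$ in probability. The conditional quantile therefore has the same limit.

For the asymptotic choice, $\Phi^{-1}(1-\alpha/(2p))\sim\sqrt{2\log p}$. If $b>0$, then $\max_i\mu_i\to\infty$ and $v_{\max}\to\sqrt r$ in probability. If $b=0$, then $v_{\max}=\sigma$. ∎

## Appendix C. Proof of Proposition 2.3

**Part (i).** Put $\xi=\xi_r$ and $q=\mu/(r+\mu)$. Given $Z$, the first three moments of $\xi$ are $0$, $rq$ and $rq(1+q)$. At $(\rho,t)=(r,\eta)$,
$$\partial_t^2\ell=q(r+\xi),\qquad \partial_\rho\partial_t\ell=-q\xi/r.$$
The information for $r$ has the expansion (Fisher, 1941)
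$$I(q)=\mathbb E[\psi'(r)-\psi'(r+Y)\mid Z]-\frac qr=\sum_{j\ge2}\frac{(j-1)!\,q^j}{j\,r(r+1)\cdots(r+j-1)}.$$
The coefficients are positive, so $I(q)\le q^2I(1-)=q^2\{\psi'(r)-1/r\}$.

For a constant $k$, let $F(t)=G(r+kt,\eta+t\xi)$. We have $d(\eta+t\xi)=|t|\sigma$. The first two derivatives of the integrand are locally bounded by a polynomial in $Y$, $\mu$ and $|\eta|$, so we may differentiate under the expectation. We get $F(0)=0$, $F'(0)=\sigma^2$ and
$$F''(0)=\mathbb E\big[-rq^2(r+1+q)+2kq^2-k^2I(q)\big].$$
Thus $c^*\ge1$, and $c^*>1$ whenever $F''(0)>0$.

For $k=r(r+2)$,
$$F''(0)\ge k\,\mathbb E[q^2]\,\big(1-k\{\psi'(r)-1/r\}\big).$$
Since $\psi'(r)-1/r<1/(2r^2)+1/(6r^3)$, this is positive when $3r^2-7r-2\ge0$. That includes $r\ge2.6$.

For $k=r(r+1)$, the series gives $F''(0)\ge\frac k2\mathbb Eq^2-C\,\mathbb Eq^3$. This is positive for sufficiently negative $a^*$. Large positive $a^*$ is covered by part (ii).

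**Part (ii).** Let $\zeta_r\sim\mathrm{Gamma}(r,1)$ be independent of $Z$, and represent $Y$ as Poisson with intensity $\Lambda=\mu\zeta_r/r$. Take $T=\mathbb E[\log\Lambda\mid Z,Y]$. Then $d(T)^2\le\operatorname{Var}\log\zeta_r=\psi'(r)$. Jensen's inequality and (A.2) give
$$\liminf_{\rho\to\infty}G(\rho,T)\ge H-\mathbb E\ell_\infty(Y,\log\Lambda).$$
The right side is the conditional mutual information of $Y$ and $\Lambda$ given $Z$.

Fix $Z$. The kernel $e^{-x}x^y/y!$ integrates to one in $x$ and sums to one in $y$. By concavity of $-u\log u$, the entropy of $Y$ is at least the differential entropy of $\Lambda$. The latter is $\log\mu$ plus a constant depending on $r$.

An integer variable with variance $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$. So the entropy of $Y$ given $\Lambda$ is at most $\frac12\log\{2\pi e(\mu+1/12)\}$. The mutual information is therefore at least $\frac12\log\mu-C_r$ when $\mu\ge1$, and it is always nonnegative. Average over $Z$ and use $G\le\sigma c^*d(T)$.

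**Part (iii).** Since $\sigma\to\sqrt r$, part (ii) gives the lower bound. For the upper bound, let $y\ge1$ and $\nu=y\rho/(y+\rho)$. The remainder in Stirling's formula is positive and decreasing, so $f(y;\rho,y)\le\sqrt\nu/y$. The loss is minimized at $t=\log y$, and (A.1) gives $\partial_t^2\ell_\rho\ge\nu e^{-|t-\log y|}$. Hence
$$\ell_\rho(y,t)\ge\log y-\tfrac12\log\nu+\frac\nu6\min\{(t-\log y)^2,1\}. \tag{C.1}$$

In the rest of the proof, $C$ depends only on $r$ and $b$, and $a^*\ge0$. The geometric law maximizes entropy at a given mean, so $H\le1+\mathbb E\log(1+\mu)\le a^*+C$. Also, $\mathbb E[(1+Y)^{-1}\mid\Lambda]\le1/\Lambda$, so Jensen's inequality gives $\mathbb E\log\max(Y,1)\ge a^*-C$.

For $\rho\ge1$, put $\nu_0=\min(\rho,e^{a^*})$ and $\tilde Y=Ye^{-a^*}$. At $y=Y\ge1$ we have $\frac12\min(1,\tilde Y)\le\nu/\nu_0\le\max(1,\tilde Y)$. Since $\mathbb E\tilde Y=e^{b^2/2}$, (C.1) gives
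$$G(\rho,T)\le\tfrac12\log\nu_0+C-\frac{\nu_0}{12}\,\mathbb E\big[\min(1,\tilde Y)\min\{(T-\log Y)^2,1\}\big], \tag{C.2}$$
where the integrand is zero on $\{Y=0\}$. In particular, $G\le a^*/2+C$.

For each $a^*$, choose $(\rho,T)$ whose ratio in (2.3) is at least $c^*-1$. Since $c^*\to\infty$, (2.2) and (2.4) force $\rho\to\infty$, and hence $\nu_0\to\infty$. As $G>0$, the expectation in (C.2) tends to zero. Also $Y/\Lambda\to1$ in probability. Therefore $T-\eta-\log(\zeta_r/r)\to0$ in probability.

The residual that defines $d(T)$ thus has the form $\log\zeta_r+a''+b''Z+o_P(1)$. Along any subsequence on which $d(T)$ is bounded, tightness forces $(a'',b'')$ to be bounded. Passing to a further subsequence and applying Fatou's lemma gives $\liminf d(T)^2\ge\psi'(r)$. Together with $G\le a^*/2+C$, this proves the upper bound. ∎

## Appendix D. Proof of Theorem 2.5

The following inequality is an analogue of McMullen's (1991) bound on the Wills functional. See Mourtada (2023) for the statistical form of that bound in Gaussian models.

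**Lemma D.1.** *For all $\rho>0$ and all square integrable $T$, we have $G(\rho,T)\le\sqrt\rho\,d(T)$.*

*Proof.* Let $\zeta_\rho\sim\mathrm{Gamma}(\rho,1)$. The density of $\log(\zeta_\rho/\rho)$ is $e^{-\phi}$, where $\phi(x)=\rho(e^x-x)+\text{constant}$. For $t>0$, define
$$J(t)=\int\sup_u\exp\Big\{-\phi(x-u)-\frac{u^2}{2t}\Big\}\,dx.$$
The function $\phi(x-u)+u^2/(2t)$ is jointly convex in $(x,u,t)$, so the integrand is log-concave in $(x,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $J$ is log-concave.

The supremum is attained at $u=t\phi'(x-u)$. The substitution $x=x'+t\phi'(x')$ gives
$$J(t)=\mathbb E\big[(1+t\zeta_\rho)e^{-t(\zeta_\rho-\rho)^2/2}\big].$$
Thus $J(0+)=1$ and $J'(0+)=\rho/2$. Log-concavity gives $J(t)\le e^{\rho t/2}$.

Write $T=A+U$, with $A=a'+b'Z$ and $\|U\|=d(T)$. Define
$$\bar f(y,Z)=\sup_uf(y;\rho,e^{A+u})e^{-u^2/(2t)}.$$
With $\mathrm{Poi}(y;m)$ the Poisson mass function,
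$$f(y;\rho,e^{A+u})=\int\mathrm{Poi}(y;e^x)e^{-\phi(x-A-u)}dx.$$
Moving the supremum inside the integral and summing over $y$ gives $\sum_y\bar f(y,Z)\le J(t)$. By Jensen's inequality given $Z$,
$$G(\rho,T)\le\mathbb E\log\frac{\bar f(Y,Z)}{f(Y;r,\mu)}+\frac{d(T)^2}{2t}\le\frac{\rho t}2+\frac{d(T)^2}{2t}.$$
Taking the infimum over $t$ proves the lemma. ∎

Now apply Proposition A.1 with $w(\rho)=c\sqrt\rho$. Lemma D.1 allows $\tau=1/c<1$, and $w(r)=c\sqrt r>\sigma$ by (2.2). This proves Theorem 2.5. ∎
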